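# STABILITY CAN LIMIT SMOOTHED LASSO TO THE RATE $(\log K/K)^{3/4}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smoothed LASSO applies accelerated gradient descent to an analytic approximation of the LASSO objective. It reaches error $\mathcal O(1/K)$ in $K$ iterations when the smoothing parameter $\alpha$ is proportional to $K$. We show that this guarantee cannot, in general, be strengthened to include stable dependence on the measurements. We treat nondegenerate problems of fixed size with a warm start that has one superfluous nonzero entry, under two nonvanishing conditions. We also treat an explicit two-variable problem started from zero. In both settings, the Jacobian of the last two iterates has size $\exp(\Theta(K^{1/3}\log K))$ for $\alpha\asymp K$, in supremum and in mean square over a fixed ball of measurements. Among tunings with $\alpha\to\infty$ and $\alpha=o(K^2)$, the best error compatible with a polynomially bounded Jacobian is $\Theta((\log K/K)^{3/4})$. On the same problems, FISTA has error $\mathcal O(1/K^2)$ and a bounded Lipschitz constant.

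***Index Terms*—** LASSO regression, Smoothing, Accelerated gradient descent, Stability, Lower bounds.

## 1. INTRODUCTION

A sparse signal is commonly estimated from noisy linear measurements $y$ by minimizing
$$f(x)=\tfrac12\|y-\Phi x\|^2+\lambda\|x\|_1.$$
Mukherjee and Seelamantula [1] replace $|u|$ by the function $\phi_\alpha(u)=\frac2\alpha\log(1+e^{\alpha u})-u$ of [2], and apply Nesterov's method [3] to the resulting objective $f_\alpha$. They prove
$$f(x_K)-\min f=\mathcal O(\alpha/K^2+1/\alpha),\tag{1}$$
and report performance comparable to FISTA [4] without any thresholding. Their estimate $x_K$ is an analytic function of $y$. It therefore looks well suited to tasks that differentiate a solver, such as risk estimation [5]. We ask how far (1) can be strengthened to control the Jacobian $\partial x_K$ with respect to $y$.

For quadratic objectives, the stability constant of Nesterov's method grows polynomially [6], and unrolled Jacobians can have a transient of polynomial height [7]. That transient is analyzed for contractive iterations in [8]. Asymptotic convergence of the derivatives of FISTA on nondegenerate problems is proved in [9].

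The closest work is that of Attia and Koren [10], who show that Nesterov's method can amplify a perturbation by $e^{cK}$. Their convex objective is built along the trajectory, for a given perturbation size, so that stretches of zero curvature alternate with single steps of high curvature. We use their amplification mechanism. Here, however, the objective is a standard one and only $y$ may vary. We find the order of the logarithm of the amplification, how long it lasts, and how much accuracy must be given up to avoid it. The other tools (nested intervals, a cone condition and an adiabatic invariant) are standard in dynamics.

### 1.1. Our contribution

Rescaling $\Phi$ and $y$, we take $\lambda=1$. Write $Q=\Phi^T\Phi$ and $g^*(y)=\Phi^T(y-\Phi x^*(y))$, where $x^*(y)$ minimizes $f$. Call $y_0$ *nondegenerate* if $x^*(y_0)$ has nonempty support $S$, $Q_{SS}\succ0$, and $|g_i^*(y_0)|<1$ for $i\notin S$. On a ball $\mathcal Y$ of sufficiently small radius $\rho$ about $y_0$, the solution is then unique and affine in $y$. We consider three settings.

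* **(W)** $y_0$ is nondegenerate and $\|x_0-x^*(y_0)\|\le\rho$.
* **(W1)** In addition to (W), $x_0$ has support $S\cup\{j\}$, where $j\notin S$, $g_j^*(y_0)\ne0$ and $Q_{Sj}\ne0$.
* **(Z)** $\Phi=(1,\frac12)$, $x_0=0$ and $y_0=\frac65+\frac{\vartheta^2}{10}\approx2.668$, where $\vartheta$ is the first positive zero of the Bessel function $J_1$. Here $S=\{1\}$, $j=2$ and $g_2^*=\frac12$.

Setting (W1) describes a warm start from a neighboring problem whose solution has one more active variable. The point $x_0$ is held fixed as $y$ varies. We measure sensitivity on the full state of the algorithm:
$$\Gamma_K(y)=\|\partial x_K(y)\|+\|\partial x_{K-1}(y)\|.$$
In (W1) and (Z), we prove that $\Gamma_K$ reaches $\exp(\Theta(\alpha^{1/3}\log\alpha))$ in $L^2(\mathcal Y)$ and in $L^\infty(\mathcal Y)$. It takes $\Theta(\alpha^{4/3}\log\alpha)$ iterations to become bounded again, although (1) reaches order $1/\alpha$ after $\alpha$ iterations. The upper bounds hold throughout (W).

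## 2. SMOOTHED LASSO AND ITS SENSITIVITY ANALYSIS

Throughout, $\alpha$ is sufficiently large. Positive constants $c,C$ may depend on $\Phi,y_0,x_0,\rho$, but not on $\alpha$, $K$ or $y\in\mathcal Y$.

> **Algorithm 1** Smoothed LASSO [1].
>
> **1. Initialization:** $x_{-1}=x_0$ and $\mu=(\|Q\|+\alpha/2)^{-1}$.
>
> **2. For $k=1,\dots,K$:** with $\beta_k=\max(0,\frac{k-2}{k+1})$, set $w_k=x_{k-1}+\beta_k(x_{k-1}-x_{k-2})$ and $x_k=w_k-\mu\nabla f_\alpha(w_k)$.

### 2.1. The rescaled iteration and its properties

Put $u_k=\alpha x_k/2$, $z_k=\alpha w_k/2$, $v_k=u_k-u_{k-1}$, $g_k=\Phi^T(y-\Phi w_k)$ and $\eta=\mu\alpha/2=1-\mu\|Q\|$. Since $\phi_\alpha'(u)=\tanh(\alpha u/2)$,
$$z_k=u_{k-1}+\beta_kv_{k-1},\qquad u_k=z_k+\xi_k,\qquad \xi_k=\eta(g_k-\tanh z_k).\tag{2}$$
We call $v_k$ the velocity and $\xi_k$ the force.

For $0\preceq A\preceq I$, let $N(p,q)^2=p^TAp+q^T(I-A)q$. Consider the quadratic step $p_+=(I-A)(p+\beta q)$, $q_+=p_+-p$. In an eigendirection of $A$ with eigenvalue $a$, expansion gives
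$$N(p_+,q_+)^2=(1-a)N(p,\beta q)^2.\tag{3}$$
Adding $r$ to both $p_+$ and $q_+$ changes $N$ by at most $\|r\|$. We also use the identity
$$f(x)-\min f=\tfrac12\|\Phi(x-x^*)\|^2+\sum_i(|x_i|-g_i^*x_i).\tag{4}$$
It shows that a bounded excess $e=f(x)-\min f$ forces $\|x_{S^c}\|\le Ce$ and $\|x-x^*\|\le C\sqrt e$.

**Proposition 1** *In (W) and (Z), let $e_k=\alpha/(k+\sqrt\alpha)^2+1/\alpha$.*

1. *We have $\|v_k\|\le C\alpha/(k+\sqrt\alpha)$, $\|w_k-x^*\|\le C\sqrt{e_k}$ and $\|u_{k,S^c}\|\le C\alpha e_k$. Moreover, $v_k-v_{k-1}=\mathcal O(1)$ and $z_{k+1}-z_k=v_k+\mathcal O(1)$.*
2. *There is $\tau_1\le C\sqrt\alpha$, equal to $0$ in (W), such that for $k>\tau_1$ we have $|g_{k,i}|\le1-c$ off $S$ and $z_{k,i}\operatorname{sign}x_i^*\ge c\alpha$ on $S$.*
3. *In (W1) and (Z), there is $\tau_2\asymp\sqrt\alpha$, $\tau_2\ge\tau_1$, with $|u_{\tau_2,j}|\ge c\alpha$. Also $|z_{k,i}|\ge2\log\alpha$ for $i\in S\cup\{j\}$ and $C\sqrt{\log\alpha}\le k\le\tau_2$.*

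**Proof:** Let $x_\alpha^*$ minimize $f_\alpha$. The quantities
$$f_\alpha(x_k)+\frac{\|x_k-x_{k-1}\|^2}{2\mu},\qquad \frac{\mu(k+1)^2}{2}\big(f_\alpha(x_k)-\min f_\alpha\big)+\Big\|x_{k-1}+\frac{k+1}2(x_k-x_{k-1})-x_\alpha^*\Big\|^2$$
are nonincreasing. For the first, this is the descent inequality with comparison point $x_{k-1}$. The second is the usual Lyapunov function [11]. Together with (4) and $0\le f_\alpha-f\le C/\alpha$, they give the first three bounds. The force is bounded, so $\|v_k\|\le Ck$, and the remaining claims in part 1 follow from (2).

In (W), the first quantity gives $\|w_k-x^*\|\le C\sqrt\rho$ with $C$ independent of $\rho$. This proves part 2. Part 3 follows in (W1) from $\|u_k-u_0\|\le Ck^2$.

For (Z), first replace $\tanh$ by $1$. For a convex objective with Lipschitz gradient, $x_k-X(k\sqrt\mu)\to0$ uniformly on bounded time intervals, where $X$ solves Nesterov's differential equation [11]. The scaled velocities also converge, being weighted sums of gradients. Here the equation is
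$$\ddot X+\tfrac3t\dot X=\Phi^T(y_0-\Phi X)-(1,1)^T,\qquad X(0)=\dot X(0)=0.$$
With $b(t)=2J_1(t)/t$, its solution is
$$X=\tfrac45\big(p+\tfrac q2,\ \tfrac p2-q\big),\qquad p=\tfrac{\vartheta^2}{10}\big(1-b(\sqrt5\,t/2)\big),\qquad q=\tfrac{t^2}{16}.$$
Since $b(t)$ is an average of $\cos(ts)$ over $|s|\le1$, the ratio $(1-b(t))/t^2$ decreases on $(0,\vartheta]$. Both coordinates are therefore positive until $t_*=2\vartheta/\sqrt5$, when $X_2=0$. At that time $y_0-\Phi X=1.2$, $\dot p=0.345\ldots$ and $\dot q=0.428\ldots$. Hence
$$f(X)-\min f+\tfrac12\|\dot X\|^2=0.02+0.4(\dot p^2+\dot q^2)<0.145.$$

Take $\tau_1=\tau_2=\lfloor t_1/\sqrt\mu\rfloor$ with $t_1$ slightly below $t_*$. In the true iteration, both entries of $g_k$ exceed $1.2$ for $k\le c\sqrt\alpha$, so $z_{k,i}\ge c(k-1)^2$ there. While such a bound holds, $\sum_k(1-\tanh z_{k,i})=\mathcal O(1)$. By (3), replacing $\tanh$ by $1$ then changes $v_k$ by $\mathcal O(1)$ and $u_k$ by $\mathcal O(\sqrt\alpha)$. The bound therefore persists up to $\tau_1$, which proves part 3.

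For small $\rho$, monotonicity now gives $f(x_k)-\min f\le0.15$ for $k\ge\tau_1$. By (4), the residual $y-\Phi x_k$ lies in $[0.45,1.55]$ and $x_{k,2}\le0.3$, so $x_{k,1}\ge0.9$. Part 2 follows. ∎

### 2.2. Settling of the inactive coordinates

Fix $i\notin S$ and omit the index. This coordinate moves like a particle in a V-shaped well. Let $P_g(u)$ be $\log\cosh u-gu$ minus its minimum, and define
$$E_k=\eta P_{g_{k+1}}(u_k)+\tfrac12v_k^2,\qquad k\ge\tau_1.$$
Fix a small $\varepsilon>0$, and let $\kappa=\kappa_i$ be the first such $k$ with $E_k\le\varepsilon$.

**Proposition 2** *In (W) and (Z), the following hold.*

1. *$\kappa\le C\alpha^{2/3}$, and $E_k\le2\varepsilon$ for $k\ge\kappa$. If $E_k=\mathcal O(1)$ at some time, then it remains so and $\kappa\le k+\mathcal O(1)$.*
2. *$E_k\ge c\min(k+\sqrt\alpha,\ \kappa-k)$ for $\tau_1\le k<\kappa$.*
3. *In (W1) and (Z), let $i=j$ and fix $t,L$. Then $E_k\ge c_t\alpha$ for $\tau_2\le k\le t\sqrt\alpha$. Only boundedly many of these steps have $|z_k|\le L\sqrt\alpha$, and at those steps $|v_{k-1}|\asymp\sqrt\alpha$.*

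**Proof:** Let $\mathcal B(u,z)=\log\cosh u-\log\cosh z-(u-z)\tanh z$. We have $|\partial_gP_g|\le C(1+P_g)$ and $|g_{k+1}-g_k|\le C/(k+\sqrt\alpha)$. Expansion about $z_k$ gives
$$E_k=E_{k-1}-\Delta_k+\mathcal O\Big(\frac{1+E_{k-1}}{k+\sqrt\alpha}\Big),$$
$$\Delta_k=\big[\tfrac12\xi_k^2-\eta\mathcal B(u_k,z_k)\big]+\eta\mathcal B(u_{k-1},z_k)+\tfrac12(1-\beta_k^2)v_{k-1}^2.$$
The bracket is at least $\int_0^{|\xi_k|}(|\xi_k|-s)\tanh^2(z_k+s\operatorname{sign}\xi_k)\,ds$, so all three terms are nonnegative.

We claim that $E_{k-1}\ge\varepsilon$ implies $\Delta_k\ge c$. If $|\xi_k|$ is bounded below, use the bracket. Otherwise $z_k$ is close to the minimizer of $P_{g_k}$, which forces $|v_{k-1}|\ge c$. Then use the second term if $\beta_k\ge\frac12$, and the third if not.

Thus, for some $c'>0$, the energy falls by a constant per step whenever $\varepsilon\le E_{k-1}\le c'(k+\sqrt\alpha)$. Proposition 1 gives $E_k\le C(\alpha^2/k^2+1)$, so the upper inequality holds by time $C\alpha^{2/3}$. Parts 1 and 2 follow.

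For part 3, note that $\mathcal B(u_{k-1},z_k)\le2|v_{k-1}|$ always, and $\mathcal B(u_{k-1},z_k)\le C$ when $|z_k|\ge2|v_{k-1}|$. Suppose that $E\ge c''\alpha$ so far. A step with $|z_k|=\mathcal O(\sqrt\alpha)$ then has speed $\asymp\sqrt\alpha$, and it is followed by $c\sqrt\alpha$ steps of monotone motion at that order of speed. There are therefore boundedly many such steps. Hence $E_k\ge c(\tau_2/k)^CE_{\tau_2}-\mathcal O(\sqrt\alpha)$, with $c,C$ independent of $c''$. A small $c''$ closes the induction. ∎

### 2.3. The linearized iteration

Derivatives of $u_k$ along a direction $d$ of measurements satisfy
$$p_k=(I-\mu Q-\eta D_k)\zeta_k+r_k,\qquad \zeta_k=p_{k-1}+\beta_kq_{k-1},\qquad q_k=p_k-p_{k-1},\tag{5}$$
with $D_k=\operatorname{diag}(\operatorname{sech}^2z_k)$ and $r_k=\eta\Phi^Td$. Differences of two runs satisfy the same recursion, with secant slopes in $D_k$.

Call $i\notin S$ *settled* when $k>\max(\kappa_i,\tau_0)$, where $\tau_0$ is a large constant. Then $z_{k,i}$ and $u_{k,i}$ are as close as we wish to $\operatorname{artanh}g_i^*(y_0)$, provided $\varepsilon$ and $\rho$ are small. In (Z), this uses $\kappa_j/\sqrt\alpha\to\infty$, which follows from Proposition 2.3.

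The diagonal part of (5) in a settled coordinate is thus close to $p_k=g_i^*(y_0)^2(2p_{k-1}-p_{k-2})$. The characteristic roots of this recursion have modulus $|g_i^*(y_0)|<1$, so it contracts a fixed norm of $(p_i,q_i)$.

Let $F\supseteq S$ be a set on which $D_{k,ii}\le\mu^2$, and let $G$ be a disjoint set of settled coordinates. Let $M_k$ be the sum of the contracted norms over $G$. Let $N_k=N(p_{k,F},q_{k,F})$, with $A=\mu Q_{FF}+\mu^2I$.

**Proposition 3** *Consider (5) restricted to $F\cup G$. There are constants $\theta<1$ and $B$ such that, with $\Psi_k^\pm=N_k\pm B\mu M_k$,*
$$M_k\le\theta M_{k-1}+C\mu\|\zeta_{k,F}\|+C\|r_{k,G}\|,\tag{6}$$
$$\Psi_k^+\le(1+C\mu)\Psi_{k-1}^++C(\|r_{k,F}\|+\mu\|r_{k,G}\|).\tag{7}$$
*If $F=S$, the factor $1+C\mu$ can be replaced by $1-c\mu$, and for $k\ge C$,*
$$\Psi_k^-\ge\beta_k(1-C\mu)\Psi_{k-1}^--C\|r_k\|.\tag{8}$$

**Proof:** Inequality (6) is the contraction just described. On $F$, apply (3) with the additional force $(\mu^2I-\eta D_{k,FF})\zeta_{k,F}-\mu Q_{FG}\zeta_{k,G}+r_{k,F}$. Its norm is at most $C\mu^2\|\zeta_{k,F}\|+C_1\mu M_{k-1}+\|r_{k,F}\|$. Since $\|\zeta_{k,F}\|\le CN_{k-1}/\mu$, the choice $B=2C_1/(1-\theta)$ gives (7).

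If $F=S$, the eigenvalues of $A$ are $\asymp\mu$ and $\|\zeta_{k,F}\|\le CN_{k-1}/\sqrt\mu$. The error terms involving $N_{k-1}$ are then $\mathcal O(\mu^{3/2}N_{k-1})$, which gives the improved factor. Likewise,
$$\Psi_k^-\ge\beta_k(1-C\mu)N_{k-1}-\tfrac{1+\theta}2B\mu M_{k-1}-C\|r_k\|.$$
This implies (8) once $\beta_k(1-C\mu)\ge\frac{1+\theta}2$. ∎

### 2.4. Construction of sensitive measurements

Assume (W1) or (Z). We choose measurements for which coordinate $j$ lands in the curved part of $\phi_\alpha$ at many consecutive sign changes. The symbols $u,v,z,g,\xi$ without a coordinate index now refer to coordinate $j$.

Put $F=S\cup\{j\}$ and $G=F^c$. The coordinates in $G$ start at zero, so they settle in $\mathcal O(1)$ steps. Since $Q_{jj}>0$, the matrix $Q_{FF}$ has an eigenvector $\psi$ with eigenvalue $\nu>0$ and $\psi_j>0$. Let $d=\Phi_F\psi$, and take any segment
$$y(s)=\bar y+sd\in\mathcal Y,\qquad 0\le s\le\alpha^{-1/2}.$$
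Primes denote derivatives in $s$. Write $g=g_j^*(\bar y)$ and $Z=\operatorname{artanh}0.9$, and let $t_0$ be a large constant.

A *hit* is a time $k\ge t_0\sqrt\alpha$ together with an interval $I$ that $z_k$ maps monotonically onto $[-Z,Z]$, subject to (9) below. Its *speed* $V$ and *direction* $\sigma$ are the modulus and sign of $v_{k-1}$ at the zero of $z_k$. We require that, on $I$,
$$Y_{k-1}\le V^{-1/2}|z_k'|,\qquad\text{where}\quad Y_l=V+M_l+\sum_{i\in F}\Big(\frac{|u'_{l,i}|}V+|v'_{l,i}|\Big).\tag{9}$$
Here $M_l$ is evaluated on the derivative. Condition (9) implies that $v_{k-1}$ varies by $\mathcal O(V^{-1/2})$ on $I$.

**Proposition 4** *For every fixed $t_0$, there is a hit with $k\asymp V\asymp\sqrt\alpha$ and $z_k'\asymp\alpha$.*

**Proof:** Call an interval *clean before $k$* if $|z_l|\ge\alpha^{1/4}$ on it for $\tau_2\le l<k$. We first estimate the derivatives on such an interval, for $k\le t\sqrt\alpha$ with $t$ fixed.

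With $D_l=0$, recursion (5) on $F$ has the solution $p_l^\circ=\frac\alpha2(1-\pi_l)\psi$. Here $\pi_l$ follows the scalar quadratic step with $a=\mu\nu$, starting at rest from $1$. By (3), $|\pi_l-\pi_{l-1}|\le C\sqrt\mu$. For $l\le c\sqrt\alpha$ we have $|\pi_l-\pi_{l-1}|\asymp\mu l$, so the factors $\beta_l$ remove a fixed fraction of $N^2$ by time $\tau_2$. Hence $|\pi_l|\le1-c$ for all $l\ge\tau_2$.

After the first $C\sqrt{\log\alpha}$ steps, $u'-p^\circ$ has size at most $\alpha^{o(1)}$. It then satisfies (5) with $r_F=\mathcal O(\mu)$ and $r_G=\mathcal O(1)$. By (7), its velocity on $F$ stays below $\alpha^{o(1)}$, so its position there stays below $\alpha^{1/2+o(1)}$. By (6), $M_l\le\alpha^{o(1)}$. Therefore $z_k'\asymp\alpha$, with constants independent of $t$. Also $Y_{k-1}=\mathcal O(\sqrt\alpha)$ when $V\asymp\sqrt\alpha$, which gives (9).

Now advance $k$ from $\tau_2$ while maintaining a clean interval $J$. The set $\{s\in J:|z_k|<\alpha^{1/4}\}$ is an interval of length $\mathcal O(\alpha^{-3/4})$. If it is nonempty, then $|z_k|\le C\sqrt\alpha$ on all of $J$. By Proposition 2.3, this happens boundedly often.

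Before time $t_0\sqrt\alpha$, delete this set and keep the longer remaining piece. This leaves $|J|\ge c\alpha^{-1/2}$. Afterwards, if the set lies in the interior of $J$, we have a hit. Otherwise we delete it, losing only $\mathcal O(\alpha^{-3/4})$ in length.

For large $t$, a hit must occur by time $t\sqrt\alpha$. On $[t\sqrt\alpha/2,t\sqrt\alpha]$ the speed is at most $C\sqrt\alpha/t$, so the restoring force causes a sign change. If $J$ stayed clean, the sign would change at the same step for every $s\in J$, and $|z_k|\le C\sqrt\alpha/t$ on $J$ at that step. But $z_k$ varies by at least $c\sqrt\alpha$ on $J$, with $c$ independent of $t$. ∎

**Proposition 5** *Let $t_0$ and $V_{\min}$ be sufficiently large constants, and let $(k,I)$ be a hit with $V\ge V_{\min}$. Put $a=1-\sigma g$ and $\omega=\sqrt\alpha/k+1/V$. For every interval $W\subset[-0.9,0.9]$ of length $0.55a$, there is a hit $(k_+,I_+)$ of opposite direction with $I_+\subset I$. On $I_+$ we have $\tanh z_k\in W$, $\sigma z_l\ge cV$ for $k<l<k_+$, and, up to factors $1+\mathcal O(\omega)$,*
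$$k_+-k=\frac{2V}a,\qquad V_+=V,\qquad\sum_{l=k}^{k_+-1}u_l=\frac{2\sigma V^3}{3a^2}.\tag{10}$$
*Moreover, on $I_+$ and for $k\le l<k_+$,*
$$|z'_{k_+}|\asymp V|z_k'|,\qquad|v_l'|\asymp|z_k'|,\qquad|z_l'|\le CV|z_k'|.\tag{11}$$

**Proof:** The constants in this proof do not depend on $t_0$ or $V_{\min}$. By symmetry, take $\sigma=1$. Proposition 1 shows that $\mu V^2$, $V/k$ and $|g_l-g|$ for $l\ge k$ are all $\mathcal O(\omega)$.

*The flight.* Let $n(s)$ be the first $n\ge1$ with $z_{k+n}\le\sqrt V$. For $n\le\min(n(s),3V/a)$, summing (2) gives
$$v_{k+n-1}=V-an+\mathcal O(\omega V),\qquad z_{k+n}=n\big(V-an/2+\mathcal O(\omega V)\big).\tag{12}$$
Thus $n(s)=2V/a+\mathcal O(\omega V)$. Within $\mathcal O(\omega V)$ steps of that time, $z$ falls by $V(1+\mathcal O(\omega))$ per step.

*The derivative.* Put $h=\tanh z_k$, so that $|h'|\asymp|z_k'|$. By (5) and (9),
$$Y_k\le C|z_k'|,\qquad v_k'=-h'+\mathcal O(V^{-1/2}|z_k'|).$$
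For $k<l<k+n(s)$, the entries of $D_l$ on $F$ are at most $V^{-3}$. The derivative of the force on $F$ is therefore at most $C(\mu+V^{-3})VY_{l-1}+C$. Sum this over the flight and use (6) on $G$. We get
$$\max Y_l\le CY_k+C\omega\max Y_l+CV,$$
so $\max Y_l\le C|z_k'|$. With $\delta=\omega+V^{-1/2}$, the same sum gives, for $1\le n\le n(s)$,
$$v'_{k+n-1}=-h'(1+\mathcal O(\delta)),\qquad z'_{k+n}=-h'(n+\mathcal O(\delta V)).\tag{13}$$

*The next hit.* Parametrize $I$ by $h$, and set $k_+=k+n(s)-1$ at the left endpoint of $W$. There, $\sqrt V<z_{k_+}\le V(1+\mathcal O(\delta))$. Now increase $h$. As long as $z_{k_+}\ge-Z$, (12) and the descent rate imply $z_l\ge cV$ for $k<l<k_+$, so (13) applies.

Across $W$, the value $z_{k_+}$ would then fall by $0.55a\cdot(2V/a)(1+\mathcal O(\delta))=1.1V(1+\mathcal O(\delta))$. It therefore traverses $[-Z,Z]$ on some interval $I_+$. Now (12) gives (10), and (13) gives (11). Finally, $Y_{k_+-1}\le C|z_k'|\le C|z'_{k_+}|/V$, which gives (9) for the new hit. ∎

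Starting from Proposition 4, apply Proposition 5 with any choice of windows $W$ until the speed is below $V_{\min}$. This produces a *chain* of hits $(k_m,I_m)$, $m\ge1$, with speeds $V_m$. By Proposition 2, the chain ends by time $C\alpha^{2/3}$. We must show that it does not end much sooner.

**Proposition 6** *Every chain has $V_m\ge c\alpha^{1/3}$ as long as $k_m\le c\alpha^{2/3}$, and it has at least $c\alpha^{1/3}$ such hits. Furthermore, $k_m^2\le C\alpha m$, and*
$$|z'_{k_m}|\ge\exp\big(c\min(m-1,\alpha^{1/3})\log\alpha\big)\quad\text{on }I_m.\tag{14}$$

**Proof:** Fix $s$ in the last interval of the chain. Define $R_l=u_{l-1}+\frac{l+1}2v_l$ and $U_l=l(l+1)u_l$. From (2),
$$R_l-R_{l-1}=\tfrac{l+1}2\xi_l,\qquad U_l-U_{l-1}=2lR_l.$$
Consider a *period*, meaning two consecutive flights, that starts at a hit $k$ with speed $V$ and lasts $T\asymp V$ steps. During the period, $R_l=\mathcal O(kV)$, and so
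$$R_l^2-R_{l-1}^2=\tfrac12\xi_l(U_l-U_{l-1})+\mathcal O(k^2).$$
Inside a flight, $\xi_l=\eta(g_l-\sigma)+\mathcal O(e^{-cV})$. At a hit, $U_l=\mathcal O(k^2)$. Summation by parts gives
$$R_{k+T}^2-R_k^2=-\frac\eta2\sum_{l=k}^{k+T-1}U_l(g_{l+1}-g_l)+\mathcal O(k^2V).\tag{15}$$

By Proposition 1,
$$g_{l+1}-g_l=\chi_l-\tfrac2\alpha Q_{jj}v_l+\mathcal O(1/\alpha),\qquad\chi_l=-\tfrac2\alpha Q_{jS}v_{l,S}=\mathcal O(1/k).$$
The velocity on $S$ changes by $\mathcal O(\omega)$ per step, so $\chi_l=\chi_k+\mathcal O(\omega/k)$ during the period. The identity $2u_lv_l=u_l^2-u_{l-1}^2+v_l^2$ gives $\sum u_lv_l=\mathcal O(V^3)$. By (10),
$$\sum u_l=c_0V^2T+\mathcal O(\omega V^3),\qquad c_0=\frac{2g}{3(1-g^2)}.$$
Insert these estimates in (15), with $l(l+1)=k^2(1+\mathcal O(V/k))$ and $|R_k|=\frac12kV(1+\mathcal O(1/V))$. We obtain
$$\log\frac{R_{k+T}^2}{R_k^2}=-2\eta c_0\sum_{l=k}^{k+T-1}\chi_l+\mathcal O\Big(T\Big[\frac{\sqrt\alpha}{k^2}+\frac1\alpha+\frac{k^2}{R_k^2}\Big]\Big).$$

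Sum this over the periods up to time $k$. The terms $\chi_l=-Q_{jS}(x_{l,S}-x_{l-1,S})$ telescope to $\mathcal O(1)$. The errors total $\mathcal O(1+k^3/\min R^2)$, where the minimum is over the starts of those periods. Since $|R_{k_1}|\ge c\alpha$, induction gives $k_mV_m\ge c\alpha$ while $k_m$ is below a small multiple of $\alpha^{2/3}$.

Finally, $k_{m+1}^2-k_m^2\le Ck_mV_m\le C\alpha$, which gives the bound on $k_m$ and the number of hits. By (11), each of the first $c\alpha^{1/3}$ flights multiplies $|z'|$ by at least $c\alpha^{1/3}$. Each later flight multiplies it by at least $2$. This proves (14). ∎

### 2.5. Sensitivity and convergence rate of the algorithm

**Theorem 1** *Let $\rho$ be sufficiently small and $\alpha$ sufficiently large.*

1. *In (W) and (Z), for all $K$ and $y\in\mathcal Y$,*
$$\|\partial x_K-\partial x^*\|\le C\alpha^{-1/2}+\exp\big(C\alpha^{1/3}\log\alpha-cK/\alpha\big).$$
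2. *In (W1) and (Z), for $C\sqrt\alpha\le K\le c\alpha^{4/3}\log\alpha$,*
$$\int_{\mathcal Y}\Gamma_K(y)^2\,dy\ge\exp\big(c\min(K^2/\alpha,\ \alpha^{1/3})\log\alpha\big).$$

**Proof of part 1:** Every inactive coordinate is settled after a time $k_*\le C\alpha^{2/3}$. Call a step *exceptional* if it is one of the first $C\sqrt{\log\alpha}$ steps, or if for some $i\notin S$ one of the following holds:

* $\kappa_i-\alpha^{1/3}\le k\le\kappa_i+1$;
* $\tau_1<k<\kappa_i-\alpha^{1/3}$ and $|z_{k,i}|<2\log\alpha$.

At a step of the last kind, Proposition 2.2 shows that the speed is at least $c\sqrt{\min(k+\sqrt\alpha,\kappa_i-k)}\ge c\alpha^{1/6}$. Velocities change by $\mathcal O(1)$ per step. The time until the next such step of coordinate $i$ is therefore at least a constant times this speed. Hence there are $\mathcal O(\sqrt{\kappa_i})$ of them, and $\mathcal O(\alpha^{1/3})$ exceptional steps in all.

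An exceptional step multiplies $1+\|(p,q)\|$ by at most $C$. Between exceptional steps, (7) applies with $G$ the set of settled coordinates and $F=G^c$. The norm $\Psi^+$ is equivalent to the Euclidean norm up to a factor $C\alpha$, so each such stretch before $k_*$ costs at most a factor $\alpha^C$. The derivative is thus at most $\exp(C\alpha^{1/3}\log\alpha)$ up to time $k_*$.

Afterwards take $F=S$ and $p_k=u_k'-\frac\alpha2\partial x^*d$, for an arbitrary unit direction $d$. Since $\partial x_S^*=Q_{SS}^{-1}\Phi_S^T$, this vector satisfies (5) with $r_S$ exponentially small and $r_G=\mathcal O(1)$. Proposition 3 yields
$$\Psi_K^+\le C+\exp(C\alpha^{1/3}\log\alpha-cK/\alpha).$$
We have $\|p_{K,S}\|\le C\sqrt\alpha\,\Psi_K^+$, and (6) gives a bound of the displayed form for $M_K$. Dividing by $\alpha/2$ proves the claim.

**Proof of part 2:** Coordinate $j$ quickly forgets its past once it settles. We must therefore show that its sensitivity passes to the active coordinates without cancellation. We do so by comparing two chains.

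*Two chains.* Fix a constant $V_*$ much larger than $V_{\min}$. Follow a chain to its first hit $(k_b,I_b)$ with $V_b\le V_*$. Then $V_b\asymp V_*$ and $k_b\asymp\alpha^{2/3}$. By (14), $|I_b|\le e^{-\Lambda}$ for some $\Lambda\asymp\alpha^{1/3}\log\alpha$.

Consider a later flight of $T$ steps, taking $\sigma=1$. The damping and the variation of $g_l$ now contribute only $o(1)$ as $\alpha\to\infty$. Summing (2),
$$z_{k+T}=u_k+Tv_k-\tfrac a2(T-1)(T+2)+\mathcal O(1).$$
Both $z_{k+T}$ and $u_k$ are bounded, so $v_k=a(T+1)/2+\mathcal O(1/V)$. Also $v_k=v_{k-1}+1-a-\tanh z_k+o(1)$. It follows that, for either direction,
$$|v_{k+T-1}|=|v_{k-1}|+1-3a-\sigma\tanh z_k+\mathcal O(1/V)+o(1).$$

Continue the chain from $(k_b,I_b)$ in two ways, by requiring at every hit that
$$\pm\sigma\tanh z_k\in[0.9-0.55a,\ 0.9].$$
Consecutive values of $a$ sum to $2$. The first chain therefore loses at least $4.6$ in speed per period, and the second loses between $2$ and $3.4$.

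Pick $s^+$ and $s^-$ in the last intervals of the two chains, and let $k_e$ be the later of their ending times. By Proposition 2.1, coordinate $j$ stays bounded after its chain ends. It is settled in both runs by a time $k_c=k_e+\mathcal O(1)\le k_b+CV_b^2$.

By (10), a period of speed $V$ contributes $\frac{8g}{3(1-g^2)^2}V^3+\mathcal O(V^2)$ to $\sum z_l$. Up to $\mathcal O(V_b^3)$, the sum of $V^3$ over the periods is at most $V_b^4/18.4$ in the first chain and at least $V_b^4/13.6$ in the second. Since $g$ is bounded away from zero,
$$\Big|\sum_{l=k_b+1}^n\big(z_l(s^+)-z_l(s^-)\big)\Big|\ge cV_b^4,\qquad k_e\le n\le k_c.\tag{16}$$
The constants here and in the next step do not depend on $V_*$.

*Transfer to the active coordinates.* Apply Proposition 3 with $F=S$ and $G=(S\cup\{j\})^c$, treating coordinate $j$ as part of the forcing. By (11), the sums of $|z_l'|$ over successive flights are dominated by a geometric series. For the derivative, (7) and (14) therefore give
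$$\Psi_{k_b}^+\le\alpha^C+C\mu\sum_{l\le k_b}|z_l'|\le C\mu V_b|z'_{k_b}|.$$
Integrating over $I_b$, the difference of the runs at $s^+$ and $s^-$ has $\Psi_{k_b}^+\le C\mu V_b$.

For $k_b<n\le k_c$, split this difference by linearity in (5). One part carries the data at $k_b$ and the forcing $\eta(s^+-s^-)\Phi^Td$, and it keeps $\Psi_n^+\le C\mu V_b$. The other part starts from zero and is forced by coordinate $j$. The number of steps is bounded, so this part has $M_n=o(1)$ and
$$q_{n,S}=-\mu Q_{Sj}\sum_{l=k_b+1}^n\big(z_l(s^+)-z_l(s^-)\big)+o(\mu).$$
Since $Q_{Sj}\ne0$, (16) shows that the full difference satisfies
$$N_n\ge c\mu V_b^4-C\mu V_b,\qquad M_n\le CV_b,\qquad k_e\le n\le k_c.$$

At time $k_c$, add $j$ to $G$. This increases $M$ by $\mathcal O(1)$. For $V_*$ large, we get $N_n\ge\mu$ on $[k_e,k_c]$ and $\Psi_{k_c}^-\ge\mu$. Now apply (8), with $\prod_{k_c<l\le K}\beta_l\ge K^{-3}$. For all $K\ge k_e$,
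$$N_K\ge\mu K^{-3}e^{-CK/\alpha}-CKe^{-\Lambda}.$$
If $K\le c\alpha^{4/3}\log\alpha$ with $c$ small, the right side exceeds $e^{-\Lambda/4}$. On the other hand, $N_K\le C\alpha\int_{I_b}\Gamma_K\,ds$. The Cauchy–Schwarz inequality gives
$$\int_{I_b}\Gamma_K^2\,ds\ge c\alpha^{-2}e^{\Lambda/2}.$$

*Earlier times.* If $C\sqrt\alpha\le K<k_e$, choose $m$ with $k_m\le K<k_{m+1}$ in the chain that ends at $k_e$. By (11), $|v_K'|\asymp|z'_{k_m}|$ on $I_{m+1}$, and $\int_{I_{m+1}}|z'_{k_m}|\,ds\asymp1/V_m$. Hence
$$\int_{I_{m+1}}\Gamma_K^2\,ds\ge c\alpha^{-3}\min_{I_m}|z'_{k_m}|.$$
Proposition 6 gives $m+1\ge cK^2/\alpha$, and (14) gives the required lower bound.

Both estimates hold uniformly over segments of the chosen length and direction. Integrating over parallel segments in $\mathcal Y$ completes the proof. ∎

The bound (1) tends to zero exactly when $\alpha\to\infty$ and $\alpha=o(K^2)$. For these tunings, Theorem 1 determines the price of stability.

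**Corollary 1** *Assume (W1) or (Z). Let $\alpha=\alpha(K)\to\infty$ with $\alpha=o(K^2)$, and let $\|\Gamma_K\|$ denote the norm in either $L^2(\mathcal Y)$ or $L^\infty(\mathcal Y)$.*

1. *If $\alpha\asymp K$, as prescribed in [1], then $\log\|\Gamma_K\|\asymp K^{1/3}\log K$.*
2. *If $\|\Gamma_K\|$ is bounded by a polynomial in $K$, then $f(x_K)-\min f\ge c(\log K/K)^{3/4}$ for all large $K$ and all $y\in\mathcal Y$.*
3. *For $\alpha=c(K/\log K)^{3/4}$ with $c$ small, the error is $\mathcal O((\log K/K)^{3/4})$ and $\partial x_K\to\partial x^*$ uniformly on $\mathcal Y$.*

**Proof:** Parts 1 and 3 follow by substitution in Theorem 1 and (1). For part 2, suppose that $K\le c\alpha^{4/3}\log\alpha$ infinitely often. Along that subsequence, $\log\alpha\ge c\log K$ and $\min(K^2/\alpha,\alpha^{1/3})\to\infty$, so $\|\Gamma_K\|$ is superpolynomial. Thus $\alpha\le C(K/\log K)^{3/4}$ for all large $K$. Coordinate $j$ is then settled at time $K$, and $g_j^*(y_0)\neq0$ gives $|x_{K,j}|\ge c/\alpha$. Identity (4) concludes the proof. ∎

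## 3. COMPARISON WITH FISTA

Run FISTA with step size $1/\|Q\|$ in any of our settings. Its error is $\mathcal O(1/K^2)$ [4], so by (4) its iterates converge uniformly on $\mathcal Y$. The argument of the thresholding operator converges to $x^*+g^*/\|Q\|$. In modulus, the entries of this vector are strictly above the threshold on $S$ and strictly below it elsewhere.

After a fixed number of iterations, the inactive entries therefore vanish, and $x_{k,S}-x_S^*$ follows the quadratic step with $A=Q_{SS}/\|Q\|$. By (3), the Lipschitz constant of $y\mapsto x_K-x^*$ tends to zero geometrically. This is the known identification argument, also used in [9].

In (W1) and (Z), the methods compare as follows.

| Method | Objective error | Lipschitz constant of $y\mapsto(x_K,x_{K-1})$ |
|---|---|---|
| FISTA | $\mathcal O(K^{-2})$ | $\mathcal O(1)$ |
| Smoothed LASSO, $\alpha\asymp K$ | $\mathcal O(K^{-1})$ | $\exp(\Theta(K^{1/3}\log K))$ |
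| Smoothed LASSO, $\alpha=c(K/\log K)^{3/4}$ | $\Theta((\log K/K)^{3/4})$ | $\mathcal O(1)$ |

**Table 1.** Accuracy and stability on $\mathcal Y$.

The density of white Gaussian noise of fixed variance is bounded below on $\mathcal Y$. The lower bound of Theorem 1 therefore also applies to $\mathbb E\,\Gamma_K^2$ under such noise. It may be carried by rare measurements, and we make no claim about the median of $\Gamma_K$.

## 4. CONCLUSIONS

Removing the thresholding step makes the reconstruction map analytic, but can make its Lipschitz constant superpolynomial. For the warm starts (W1) and the zero-start example (Z), we have determined the logarithm of the peak sensitivity and the duration of the instability, both up to constant factors. In these settings, no tuning for which (1) tends to zero combines the rate $\mathcal O(1/K)$ with polynomial stability of the last two iterates. The best stable rate among those tunings is $(\log K/K)^{3/4}$. The results are asymptotic and concern the step size and momentum of Algorithm 1. They do not cover general cold starts or restarted variants.
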